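# The BRM Completion of the Space of Shannon-Equivalent Channels Is the Poulsen Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a channel is drawn at random and revealed to both the transmitter and the receiver. We ask whether the components of this mixture can be recovered from its Shannon-equivalence class. Call a channel stateless if it is not equivalent to a proper mixture of inequivalent channels. We show that every finite channel is equivalent to a mixture of finitely many stateless finite channels, whose classes and weights are unique. More generally, the completion of the space of Shannon-equivalent channels in Nasser's BRM metric is a compact Choquet simplex. Its extreme points are dense, so it is the Poulsen simplex. As applications, we prove Nasser's empty-interior conjecture and settle his continuity problems for the BRM topology.

## I. Introduction

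Shannon [1] compared channels by simulation: $W'$ contains $W$ if an encoder and a decoder with common randomness can turn one use of $W'$ into one use of $W$. Channels that contain each other are Shannon-equivalent. Raginsky [2] studied an approximate version of this ordering. Zhang and Tepedelenlioğlu [3] showed that, under three nondegeneracy assumptions, equivalent channels differ only by permutations of their alphabets.

In [4], Nasser characterized the ordering by the payoffs of "blind randomized in the middle" (BRM) games, and used these payoffs to define a metric on the equivalence classes. The payoffs also give the classes a convex structure. If a random state known at both ends selects the channel, then the optimal payoff of every game is the average of the optimal payoffs over the states. This suggests a question that does not seem to have been considered: *does the equivalence class of a channel determine its states and their probabilities?*

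For Blackwell's ordering [5], where the state is known only to the receiver, the answer is negative. This is Basu's observation that maximal ancillary statistics need not be unique [6]. For example, consider the channel
$$\frac16\begin{pmatrix}2&0&3&1\\0&2&1&3\end{pmatrix}.$$
Grouping its outputs as $\{1,2\},\{3,4\}$ splits it into a noiseless channel and a binary symmetric channel. Grouping them as $\{1,4\},\{2,3\}$ splits it into two Z-channels.

In this paper, we show that the answer for the Shannon ordering is positive. The BRM completion is a Choquet simplex, so each of its points has a unique decomposition into stateless points (Theorem 1). For a finite channel, the decomposition is finite and becomes visible after deleting inputs and merging outputs (Theorem 2). The simplex is the Poulsen simplex (Theorem 3). It is therefore affinely homeomorphic to the space of stationary binary sources, with stateless channels corresponding to ergodic sources. We also prove Conjecture 1 of [4] and answer the two open problems of [4] that concern the BRM topology.

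The closest results that we know of are in ergodic theory. Bowen and Tucker-Drob [7] proved that the stable weak equivalence classes of measure-preserving actions of a countable group form a simplex. Burton [8] obtained the Poulsen simplex for free actions of nonabelian free groups. An action comes with a canonical ergodic decomposition, whereas the example above shows that a channel matrix has no such decomposition. Our main task is to construct a representative that displays all decompositions of its class at once. The construction borrows the idea of an existentially closed structure from model theory. The multipliers of Section V are modeled on the centralizer of Alfsen and Effros [9].

## II. Preliminaries

### A. The BRM metric

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$, and $\Delta_{\mathcal X}$ for the set of probability distributions on $\mathcal X$. For a finite channel $W$ from $\mathcal X$ to $\mathcal Y$ and a payoff function $l:[n]\times[m]\to\mathbb R$, the optimal average payoff of the BRM game is
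$$\operatorname{opt}(l,W)=\frac1n\max_{\substack{f:[n]\to\mathcal X\\ g:\mathcal Y\to[m]}}\sum_{u,y}W(y|f(u))\,l(u,g(y)).$$
By [4, Theorem 2], $W'$ contains $W$ if and only if $\operatorname{opt}(l,W)\le \operatorname{opt}(l,W')$ for all $l$. The BRM metric on the set $\mathrm{DMC}^{(s)}_{*,*}$ of equivalence classes of finite channels is
$$d(W,W')=\sup_{n,m\ge1,\ l\in\Delta_{[n]\times[m]}}|\operatorname{opt}(l,W)-\operatorname{opt}(l,W')|.$$

Let $\mathrm{DMC}^{(s)}_{n,m}$ be the set of classes that have a representative with at most $n$ inputs and at most $m$ outputs. The projection of the $n\times m$ stochastic matrices onto this set is continuous, so the set is compact and connected [4, Theorem 3].

### B. Sublinear functions

Let $\Phi_n$ be the set of continuous, convex, positively homogeneous functions on $\mathbb R_+^n$, with $\|\varphi\|=\max_{\Delta_{[n]}}|\varphi|$. We regard them as functions of $z\in\mathbb R_+^{\mathbb N}$ that depend only on $z^n=(z_1,\dots,z_n)$, and put $\Phi=\bigcup_n\Phi_n$. The functions
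$$\varphi_l(z)=\max_{v\in[m]}\sum_{u\in[n]} l(u,v)z_u$$
are dense in $\Phi_n$, since a continuous convex function on a simplex is a uniform limit of finite maxima of affine functions.

### C. Simplices

Let $K$ be a compact convex metrizable subset of a locally convex space, lying in a closed hyperplane that misses $0$. Put $K^+=\{tZ:t\ge0,\ Z\in K\}$. We call $A\in K^+$ a *summand* of $Z\in K^+$ if $Z-A\in K^+$.

The set $K$ is a *simplex* if any two elements of $K^+$ have a common summand of which every other common summand is a summand. By Choquet's theorem, each point of a simplex is the barycenter of a unique Borel probability measure carried by the extreme points [10].

Up to affine homeomorphism, there is exactly one metrizable simplex with more than one point whose extreme points are dense. It is called the *Poulsen simplex*. Its set of extreme points is homeomorphic to $\ell^2$, and every metrizable simplex is affinely homeomorphic to one of its closed faces [11].

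### D. Two compactness theorems

*Milman's theorem* [10]: if a compact convex set is the closed convex hull of a compact set $E$, then its extreme points lie in $E$.

*Komlós' theorem* [12]: every $L^1$-bounded sequence on a probability space has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

## III. Mixtures and the BRM Completion

A *generalized channel of mass $t\ge 0$* is a nonempty family $P=(P_x)$ of positive measures of mass $t$ on a common measurable space. We call these measures its rows. Its *profile* $[P]\in\mathbb R^\Phi$ is given by
$$[P](\varphi)=\sup_{x_1,\dots,x_n}\int\varphi\Big(\frac{dP_{x_1}}{d\lambda},\dots,\frac{dP_{x_n}}{d\lambda}\Big)d\lambda,\qquad\varphi\in\Phi_n,$$
where $\lambda$ is any finite measure dominating $P_{x_1},\dots,P_{x_n}$.

For a finite channel, $[W](\varphi_l)=n\operatorname{opt}(l,W)$. Since the $\varphi_l$ are dense, two finite channels are Shannon-equivalent if and only if their profiles agree. We identify each class with its profile.

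**Definition 1.** Let $W_j$ be a finite channel from $\mathcal X_j$ to $\mathcal Y_j$ for $j\in[k]$, and let $(t_j)\in\Delta_{[k]}$. Their *mixture* is the channel from $\prod_j\mathcal X_j$ to $\coprod_j\mathcal Y_j$ given by
$$W(y,j\,|\,x_1,\dots,x_k)=t_jW_j(y|x_j).$$

Thus the transmitter chooses an input for each state, and the receiver learns the state. These inputs are optimized separately, so
$$[W]=\sum_jt_j[W_j].\tag{1}$$

Let $\mathcal K$ be the closure of $\mathrm{DMC}^{(s)}_{*,*}$ in $\mathbb R^\Phi$ under pointwise convergence. For $Z\in\mathcal K^+$, the *mass* $|Z|$ is the value of $Z$ on the function $z\mapsto z_1$. It equals $1$ on $\mathcal K$. The following properties hold for all profiles, and pass to $\mathcal K^+$ by taking limits.

- **(P1)** $|Z(\varphi)-Z(\varphi')|\le n|Z|\,\|\varphi-\varphi'\|$ for $\varphi,\varphi'\in\Phi_n$, and $Z(c\varphi)=cZ(\varphi)$ for $c\ge0$.
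- **(P2)** $Z(\varphi)$ is unchanged by an injective renaming of the variables. If $\varphi$ and $\varphi'$ depend on disjoint sets of variables, then $Z(\varphi+\varphi')=Z(\varphi)+Z(\varphi')$.

We extend $\operatorname{opt}$ and $d$ to $\mathcal K$ by putting $\operatorname{opt}(l,Z)=Z(\varphi_l)/n$.

**Proposition 1.** *The set $\mathcal K$ is compact and convex, and $d$ is a metric that induces its topology. Hence $(\mathcal K,d)$ is the completion of $(\mathrm{DMC}^{(s)}_{*,*},d)$.*

*Proof.* Compactness follows from (P1) and Tychonoff's theorem. Convexity follows from (1).

Let $L_n$ be the set of functions in $\Phi_n$ that are $1$-Lipschitz for the $\ell^1$ norm. It is compact by the Arzelà–Ascoli theorem. By (P1),
$$d_n(Z,Z')=\max_{\varphi\in L_n}|Z(\varphi)-Z'(\varphi)|$$
is therefore a continuous pseudometric on $\mathcal K$. For $l\in\Delta_{[k]\times[m]}$, we have $\varphi_l\in L_k$ and $0\le Z(\varphi_l)\le1$. Treating $k\le n$ and $k>n$ separately gives
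$$d\le\max\{d_n,1/n\}\quad\text{for every }n.\tag{2}$$
Thus $d$ is continuous.

Every payoff function is obtained from a normalized positive one by scaling and adding a constant. So $d(Z,Z')=0$ implies that $Z$ and $Z'$ agree on all $\varphi_l$, and hence on $\Phi$. A continuous metric on a compact space induces its topology. ∎

**Lemma 1.** *The profile of a generalized channel of mass $t$ belongs to $t\mathcal K$.*

*Proof.* We may assume that $t=1$. Fix $\epsilon>0$ and finitely many payoff functions $l$. Keep finitely many inputs that attain each $[P](\varphi_l)$ to within $\epsilon$. Quantize the output by the finite partition generated by the corresponding optimal decoders. The resulting finite channel satisfies $[P](\varphi_l)-\epsilon\le[W](\varphi_l)\le[P](\varphi_l)$ for these $l$. The lemma follows from (P1) and the density of the $\varphi_l$. ∎

Proposition 2 below gives the converse. Thus $\mathcal K$ is the space of channels on arbitrary alphabets, where two channels are identified if their optimal payoffs agree in all BRM games.

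**Definition 2.** An extreme point of $\mathcal K$, or a channel whose profile is such a point, is called *stateless*.

For finite channels, Theorem 2 will show that this agrees with the definition in the abstract.

## IV. Saturated Representatives

### A. Blackwell measures

Let $D=\{z\in\mathbb R_+^{\mathbb N}:\sum_i2^{-i}z_i\le1\}$, which is compact and metrizable in the product topology. Let $\Omega\subset D$ be the set where the sum equals $1$.

Let $\mathcal M_t$ be the set of positive Borel measures $\nu$ on $D$ such that $\nu(D)=\int z_i\,d\nu=t$ for all $i$. This set is convex and weakly compact, and its elements are carried by $\Omega$. We write $\nu(\varphi)=\int\varphi\,d\nu$.

We regard $\nu\in\mathcal M_t$ as the generalized channel with rows $z_i\nu$, $i\in\mathbb N$. Hence
$$[\nu](\varphi)=\sup_{h_1,\dots,h_n\in\mathbb N}\int\varphi(z_{h_1},\dots,z_{h_n})\,d\nu.$$
Conversely, let $(P_i)_{i\in\mathbb N}$ be a generalized channel of mass $t$, and put $\lambda=\sum_i2^{-i}P_i$. Its *Blackwell measure* is the image of $\lambda$ under $(dP_i/d\lambda)_i$. This measure lies in $\mathcal M_t$, and each tuple of its rows gives the same integrals as the corresponding tuple of rows of $P$.

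**Lemma 2.**

*(a) An element $\nu$ of $\mathcal M_t$ is determined by the numbers $\nu(\varphi)$, $\varphi\in\Phi$.*

*(b) Let $\mu\in\mathcal M_1$, let $\beta\in L^\infty(\mu)$ be nonnegative, and let $M,\epsilon>0$. There are $n$ and $\varphi\in\Phi_{n+1}$ such that every measurable $r:\Omega\to\mathbb R_+$ satisfies*
$$\int\big|\varphi(z^n,0)-\varphi(z^n,r)-\beta\min(r,M)\big|\,d\mu\le\epsilon.$$

*Proof.* See the Appendix. ∎

For $Z\in\mathcal K^+$, define
$$\mathcal M(Z)=\{\nu\in\mathcal M_{|Z|}:[\nu](\varphi)\le Z(\varphi)\text{ for all }\varphi\in\Phi\}.$$
This set is compact and convex, and $\mathcal M(A)+\mathcal M(B)\subset\mathcal M(A+B)$. We call a compact convex set $\mathcal N\subset\mathcal M(Z)$ *full* if $\max_{\nu\in\mathcal N}\nu(\varphi)=Z(\varphi)$ for every $\varphi\in\Phi$.

**Lemma 3.**

*(a) $\mathcal M(Z)$ is full.*

*(b) Let $\mathcal N\subset\mathcal M(Z)$ be full, let $\varphi_1,\dots,\varphi_j\in\Phi$, and let $c\in\mathbb R^j$. If $Z(\sum_i\lambda_i\varphi_i)\ge\sum_i\lambda_ic_i$ for all $\lambda\in\mathbb R_+^j$, then some $\nu\in\mathcal N$ satisfies $\nu(\varphi_i)\ge c_i$ for all $i\in[j]$.*

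*Proof.* (a) We may assume that $|Z|=1$. Fix $\varphi\in\Phi_n$ and finite channels $W_k$ with $[W_k]\to Z$. Let $\nu_k$ be the Blackwell measure of a sequence of rows of $W_k$ whose first $n$ terms attain $[W_k](\varphi)$. Then $[\nu_k]\le[W_k]$. Every limit point $\nu$ of $(\nu_k)$ therefore lies in $\mathcal M(Z)$ and satisfies $\nu(\varphi)=Z(\varphi)$.

(b) Otherwise, the compact convex set $\{(\nu(\varphi_i))_i:\nu\in\mathcal N\}$ can be strictly separated from $c+\mathbb R_+^j$. The separating vector $\lambda$ is nonnegative, and fullness gives $Z(\sum_i\lambda_i\varphi_i)<\sum_i\lambda_ic_i$. ∎

### B. The construction

We choose a representative of $Z$ by optimizing a sequence of games in lexicographic order. Inequality (3) below says that this representative gains nothing from a new input that depends on the state, for any decomposition of $Z$.

**Proposition 2.** *For every $Z\in\mathcal K$, there is an extreme point $\mu$ of $\mathcal M(Z)$ with the following properties.*

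*(a) $[\mu]=Z$.*

*(b) $\mu$ belongs to every full subset of $\mathcal M(Z)$.*

*(c) Let $Z=A+B$ with $A,B\in\mathcal K^+$. There is a measurable $a:\Omega\to[0,1]$, unique up to $\mu$-null sets, such that $a\mu\in\mathcal M(A)$ and $(1-a)\mu\in\mathcal M(B)$. It satisfies $[a\mu]=A$ and $[(1-a)\mu]=B$. Moreover, for all $n$, all $\varphi\in\Phi_{n+1}$ and all $i,i'\in\mathbb N$,*
$$\int\big(a\,\varphi(z^n,z_i)+(1-a)\,\varphi(z^n,z_{i'})\big)d\mu\le\sup_{h\in\mathbb N}\int\varphi(z^n,z_h)\,d\mu.\tag{3}$$

*Proof.* Choose a countable dense subset $\mathcal D_n$ of each $\Phi_n$. Enumerate all triples $(n,\varphi,e)$ with $\varphi\in\mathcal D_n$ and $e\in\{1,2,3\}$. For the $j$-th triple, choose $k\ge n$ such that $\varphi_1,\dots,\varphi_{j-1}\in\Phi_k$, and put
$$\varphi_j(z)=\begin{cases}\varphi(z_1,\dots,z_n)&\text{if }e=1,\\ \varphi(z_{k+1},\dots,z_{k+n})&\text{if }e=2,\\ \varphi(z_1,\dots,z_{n-1},z_{k+1})&\text{if }e=3.\end{cases}$$

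Let $F_0=\mathcal M(Z)$, and let $F_j$ be the set of maximizers of $\nu(\varphi_j)$ on $F_{j-1}$. These sets form a decreasing sequence of nonempty compact faces. By the triples with $e=1$ and Lemma 2(a), their intersection is a single point $\mu$, which is therefore extreme. Induction on $j$ shows that every $\nu\in\mathcal M(Z)$ satisfies
$$\nu(\varphi_p)\ge\mu(\varphi_p)\text{ for all }p<j\quad\Longrightarrow\quad\nu\in F_{j-1}\text{ and }\nu(\varphi_j)\le\mu(\varphi_j).\tag{4}$$

(a) Let the $j$-th triple be $(n,\varphi,2)$. For $\lambda\in\mathbb R_+^j$, (P1) and (P2) give
$$Z\Big(\sum_{p\le j}\lambda_p\varphi_p\Big)=Z\Big(\sum_{p<j}\lambda_p\varphi_p\Big)+\lambda_jZ(\varphi)\ge\sum_{p<j}\lambda_p\mu(\varphi_p)+\lambda_jZ(\varphi).$$
Lemma 3 provides a $\nu\in\mathcal M(Z)$ that satisfies the hypothesis of (4) and has $\nu(\varphi_j)\ge Z(\varphi)$. Hence $[\mu](\varphi)\ge\mu(\varphi_j)\ge Z(\varphi)$. By density, $[\mu]=Z$.

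(b) Let $\mathcal N$ be full. Apply Lemma 3(b) with $c_p=\mu(\varphi_p)$. By (4), $\mathcal N$ meets every $F_j$. By compactness, it contains $\mu$.

(c) The set $\mathcal M(A)+\mathcal M(B)$ is full by Lemma 3(a), so it contains $\mu$. The Radon–Nikodym theorem then gives $a$.

If $a'$ is a second such function, then $(a+1-a')\mu$ and $(a'+1-a)\mu$ lie in $\mathcal M(Z)$ and have midpoint $\mu$. Since $\mu$ is extreme, $a=a'$. Next, the chain
$$Z=[\mu]\le[a\mu]+[(1-a)\mu]\le A+B=Z$$
forces $[a\mu]=A$ and $[(1-a)\mu]=B$.

It suffices to prove (3) for $\varphi\in\mathcal D_{n+1}$. Let $(n+1,\varphi,3)$ be the $j$-th triple, and let $k$ be the integer chosen for it. Replace row $k+1$ of the generalized channel $a\mu$ by a copy of its row $i$, and let $\nu_A\in\mathcal M(A)$ be the Blackwell measure of the result. Define $\nu_B\in\mathcal M(B)$ in the same way from $(1-a)\mu$ and $i'$.

The measure $\nu=\nu_A+\nu_B\in\mathcal M(Z)$ agrees with $\mu$ on $\Phi_k$, and $\nu(\varphi_j)$ is the left side of (3). By (4), this is at most $\mu(\varphi_j)=\int\varphi(z^n,z_{k+1})\,d\mu$. ∎

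## V. The Simplex Property

Throughout this section, $Z\in\mathcal K$ is fixed and $\mu$ is given by Proposition 2. Functions are identified if they agree $\mu$-almost everywhere.

### A. Multipliers

Let $\mathcal Q$ be the closure of the convex hull of $\{z_h:h\in\mathbb N\}$ under convergence in measure. Mass can be lost in such limits, but Fatou's lemma gives $\int q\,d\mu\le1$ for $q\in\mathcal Q$. Put
$$\mathcal Q^\uparrow=\{r\in L^1(\mu):r\ge q\text{ for some }q\in\mathcal Q\},$$
and let $\mathcal Q_0\subset\mathcal Q$ be the set of minimal elements of $\mathcal Q^\uparrow$.

The convex set $\mathcal Q^\uparrow$ is closed under almost everywhere convergence to an integrable limit. Indeed, if $r_k\to r$ and $r_k\ge q_k\in\mathcal Q$, then Komlós' theorem applied to $(q_k)$ gives $q\in\mathcal Q$ with $q\le r$. In particular, $\mathcal Q^\uparrow$ is closed in $L^1$.

Every $r\in\mathcal Q^\uparrow$ dominates an element of $\mathcal Q_0$. To see this, minimize $\int q\,d\mu$ over $\{q\in\mathcal Q^\uparrow:q\le r\}$. The minimum is attained by Komlós' theorem and dominated convergence.

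**Definition 3.** A measurable $a:\Omega\to[0,1]$ is a *multiplier* if $ar+(1-a)r'\in\mathcal Q^\uparrow$ for all $r,r'\in\mathcal Q^\uparrow$. We let $\mathcal F$ be the family of sets whose indicators are multipliers.

**Lemma 4.** *Every function $a$ given by Proposition 2(c) is a multiplier.*

*Proof.* By taking convex combinations, limits and larger functions, it suffices to show that $r=az_i+(1-a)z_{i'}$ lies in $\mathcal Q^\uparrow$. Suppose that it does not. The Hahn–Banach theorem gives $\beta\in L^\infty(\mu)$ such that
$$\int\beta r\,d\mu<\inf_{q\in\mathcal Q^\uparrow}\int\beta q\,d\mu.\tag{5}$$
Since $\mathcal Q^\uparrow$ is closed upwards, $\beta\ge0$.

Take $\varphi$ from Lemma 2(b), and subtract both sides of (3) from $\int\varphi(z^n,0)\,d\mu$. Letting $\epsilon\to0$, we obtain, for every $M$,
$$\inf_h\int\beta\min(z_h,M)\,d\mu\le\int\beta\big(a\min(z_i,M)+(1-a)\min(z_{i'},M)\big)d\mu\le\int\beta r\,d\mu.$$

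Choose $h_k$ such that $\int\beta\min(z_{h_k},2^k)\,d\mu\le\int\beta r\,d\mu+1/k$. We have $\mu(z_{h_k}>2^k)\le2^{-k}$. By the Borel–Cantelli lemma, at almost every point the truncation changes only finitely many terms.

By Komlós' theorem, the Cesàro means of a subsequence of $(z_{h_k})$ converge almost everywhere to some $q\in\mathcal Q$. The means of the truncated terms have the same limit. Fatou's lemma gives $\int\beta q\,d\mu\le\int\beta r\,d\mu$, which contradicts (5). ∎

**Lemma 5.** *The family $\mathcal F$ is a $\sigma$-algebra, and every multiplier is $\mathcal F$-measurable. If $S_1,\dots,S_k\in\mathcal F$ partition $\Omega$ and $r_1,\dots,r_k\in\mathcal Q_0$, then $\sum_j1_{S_j}r_j\in\mathcal Q_0$.*

*Proof.* The constants $0$ and $1$ are multipliers. If $a,b,c$ are multipliers, then so is $ab+(1-a)c$, by applying the definition first to $b$ and $c$ and then to $a$. Almost everywhere limits of multipliers are multipliers. Hence $\mathcal F$ is a $\sigma$-algebra.

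Let $a$ be a multiplier. Let $b_{k,j}$ be the probability that a binomial variable with parameters $(k,a)$ is at least $j$. Since $b_{k,j}=ab_{k-1,j-1}+(1-a)b_{k-1,j}$, every $b_{k,j}$ is a multiplier. If $\mu(a=\theta)=0$, then $b_{k,\lceil k\theta\rceil}\to1_{\{a>\theta\}}$ almost everywhere by the law of large numbers. This covers all but countably many $\theta$, so $a$ is $\mathcal F$-measurable.

Finally, $r=\sum_j1_{S_j}r_j$ lies in $\mathcal Q^\uparrow$ by induction on $k$. Let $q\in\mathcal Q^\uparrow$ with $q\le r$. The function $1_{S_j}q+(1-1_{S_j})r_j$ lies in $\mathcal Q^\uparrow$ and is at most $r_j$, so it equals $r_j$. Thus $q=r$ on every $S_j$. ∎

### B. Common refinements

Because mass can be lost in $\mathcal Q$, we first decompose the loss relative to a noiseless channel and restore the mass afterwards.

Let $I\in\mathcal K$ be the profile of the noiseless channel on $\mathbb N$. For $\varphi\in\Phi_n$, we have $I(\varphi)=\sum_{i\le n}\varphi(e_i)$, where the $e_i$ are the unit vectors. Define
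$$\psi_\varphi(z)=\sum_{i\le n}\varphi(e_i)z_i-\varphi(z).$$
This function is nonnegative, concave and positively homogeneous, so it is nondecreasing. It vanishes on the coordinate axes. For bounded measurable $w\ge0$, put
$$t(w)=\sup_{r\in\mathcal Q_0}\int wr\,d\mu,\qquad R_w(\varphi)=\inf_{r_1,\dots,r_n\in\mathcal Q_0}\int w\,\psi_\varphi(r_1,\dots,r_n)\,d\mu,$$
and let $Z_w=t(w)I-R_w$.

**Lemma 6.**

*(a) $Z_w\in\mathcal K^+$.*

*(b) If $w$ and $w'$ are $\mathcal F$-measurable, then $t(w+w')=t(w)+t(w')$ and $Z_{w+w'}=Z_w+Z_{w'}$.*

*(c) If $A$ and $a$ are as in Proposition 2(c), then $t(a)\le|A|$ and $A=Z_a+(|A|-t(a))I$.*

*Proof.* (a) Consider the generalized channel of mass $t(w)$ from $\mathcal Q_0\times\mathbb N$ to $\Omega\sqcup\mathbb N$ defined as follows. Its row $(r,k)$ equals $wr\mu$ on $\Omega$ and puts the remaining mass on the letter $k$.

For inputs $(r_i,k_i)_{i\le n}$, the integral of $\psi_\varphi$ is at least $\int w\,\psi_\varphi(r_1,\dots,r_n)\,d\mu$. Equality holds when the $k_i$ are distinct. The profile of this channel is therefore $Z_w$, and Lemma 1 applies.

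(b) Let $w=\sum_jw_j1_{S_j}$ for a finite partition into sets of $\mathcal F$. By Lemma 5, the optimizations over $\mathcal Q_0$ can be performed separately on each $S_j$. Hence $t(w)=\sum_jw_jt(1_{S_j})$ and $R_w=\sum_jw_jR_{1_{S_j}}$. This proves additivity for simple functions. The general case follows because $t(w)$ and $R_w(\varphi)$ are continuous in the uniform norm of $w$.

(c) We claim that $R_w$ is unchanged if $\mathcal Q_0$ is replaced by $\{z_h:h\in\mathbb N\}$. Since $\psi_\varphi$ is nondecreasing, we may first replace $\mathcal Q_0$ by $\mathcal Q$. By density, we may assume that $\varphi=\varphi_l$. Then $\psi_\varphi$ is Lipschitz and vanishes on the axes, so there is a constant $c$ with
$$0\le\psi_\varphi(z)\le c\sum_{i'\le n,\ i'\ne i}z_{i'}\quad\text{for each }i\le n.$$
Fix all arguments except $r_i$. By dominated convergence, the integral is a continuous function of $r_i$ for convergence in measure. It is also concave in $r_i$. Its infimum over $\mathcal Q$ thus equals its infimum over the $z_h$. Replacing the arguments one at a time proves the claim.

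We have $\int az_h\,d\mu=|A|$ for every $h$. The claim now gives $A=[a\mu]=|A|I-R_a$, and Fatou's lemma gives $t(a)\le|A|$. ∎

**Proposition 3.** *If $A_1+A_2=B_1+B_2$ in $\mathcal K^+$, then there are $Z_{ij}\in\mathcal K^+$ such that $A_i=Z_{i1}+Z_{i2}$ and $B_j=Z_{1j}+Z_{2j}$.*

*Proof.* The statement is trivial if the common sum is $0$. Otherwise, we may scale it to be $Z\in\mathcal K$. Proposition 2(c) gives functions $a_1,a_2=1-a_1$ for the first decomposition and $b_1,b_2=1-b_1$ for the second. They are $\mathcal F$-measurable by Lemmas 4 and 5.

By Lemma 6, the numbers $\alpha_i=|A_i|-t(a_i)$ and $\gamma_j=|B_j|-t(b_j)$ are nonnegative, and
$$\alpha_1+\alpha_2=1-t(1)=\gamma_1+\gamma_2.$$
Choose a nonnegative matrix $(\kappa_{ij})$ with row sums $\alpha_i$ and column sums $\gamma_j$, and put
$$Z_{ij}=Z_{a_ib_j}+\kappa_{ij}I.$$
Lemma 6 gives $Z_{ij}\in\mathcal K^+$ and $Z_{i1}+Z_{i2}=Z_{a_i}+\alpha_iI=A_i$. In the same way, $Z_{1j}+Z_{2j}=B_j$. ∎

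**Theorem 1.** *The completion $\mathcal K$ is a simplex. Consequently, for every $Z\in\mathcal K$ there is a unique Borel probability measure $\rho_Z$ on the stateless points of $\mathcal K$ such that*
$$\operatorname{opt}(l,Z)=\int\operatorname{opt}(l,V)\,d\rho_Z(V)\quad\text{for every payoff function }l.$$

*Proof.* Let $A,B\in\mathcal K^+$. Their common summands form a compact set, so there is one of maximal mass, say $E$. Then $A-E$ and $B-E$ have no nonzero common summand.

Let $F$ be any common summand of $A$ and $B$, and apply Proposition 3 to
$$(A-E)+(B-F)=(B-E)+(A-F).$$
We must have $Z_{11}=0$. Hence $A-E=Z_{12}$ and $A-F=Z_{12}+Z_{22}$, so $E-F=Z_{22}\in\mathcal K^+$. Thus $\mathcal K$ is a simplex.

The second assertion is Choquet's theorem, because the continuous affine functions $\operatorname{opt}(l,\cdot)$ separate the points of $\mathcal K$. ∎

## VI. Finite Channels and the Poulsen Simplex

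**Theorem 2.** *Let $W$ be a finite channel from $\mathcal X$ to $\mathcal Y$. By deleting inputs, merging outputs and renaming letters, $W$ can be turned into a Shannon-equivalent channel that is a mixture, with positive weights $t_j$, of pairwise inequivalent stateless finite channels $W_1,\dots,W_k$. In particular, their alphabets satisfy*
$$\prod_j|\mathcal X_j|\le|\mathcal X|,\qquad\sum_j|\mathcal Y_j|\le|\mathcal Y|.$$
*The pairs $(t_j,[W_j])$ depend, up to order, only on the class of $W$. The smallest face of $\mathcal K$ containing $[W]$ is the convex hull of the $[W_j]$.*

*Proof.* Let $Z=[W]$, and let $\mu$ be given by Proposition 2. For $f\in\mathcal X^{\mathbb N}$, let $\mu_f$ be the Blackwell measure of $(W(\cdot|f(i)))_i$.

By Lemma 2(a) and compactness, the maps $\nu\mapsto\nu(\varphi)$ generate the topology of $\mathcal M_1$. Each $\mu_f(\varphi)$ depends on finitely many values of $f$. Hence $f\mapsto\mu_f$ is continuous, and its image is compact. The closed convex hull of this image is full, so it contains $\mu$, necessarily as an extreme point. By Milman's theorem, $\mu=\mu_f$ for some $f$.

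Thus $\mu$ has finite support. Apart from repeated rows, the channel $\mu$ is obtained from $W$ by deleting inputs and merging outputs. It follows that $\mathcal Q$ is a polytope of probability densities, that each of its vertices is some $z_h$, and that $\mathcal Q_0=\mathcal Q$.

Let $S_1,\dots,S_k$ be the atoms of $\mathcal F$ on the support of $\mu$. By Lemma 5, $\mathcal Q$ is the Cartesian product of its restrictions $\mathcal Q_j$ to the sets $S_j$. All elements of $\mathcal Q$ have integral $1$, so all elements of $\mathcal Q_j$ have the same integral $t_j$. We have $t_j>0$ because $0\notin\Omega$.

Let $W_j$ be the channel whose rows are $q\mu/t_j$, where $q$ runs over the vertices of $\mathcal Q_j$. If we keep one input of $\mu$ for each vertex of $\mathcal Q$, we obtain exactly the mixture of the $W_j$ with weights $t_j$. By convexity of the functions in $\Phi$, its profile is $[\mu]=Z$.

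For $a=\sum_ja_j1_{S_j}$ with $a_j\in[0,1]$, the product structure gives
$$[a\mu]=\sum_ja_jt_j[W_j],\qquad[(1-a)\mu]=Z-[a\mu].$$
By Proposition 2(c) and Lemmas 4 and 5, every summand of $Z$ arises from exactly one such $a$. Therefore $(a_j)\mapsto\sum_ja_jt_j[W_j]$ is a bijection from $[0,1]^k$ onto the set of summands of $Z$. In particular, the $[W_j]$ are linearly independent.

The smallest face containing $Z$ consists of the normalized nonzero summands of $Z$, so it is the convex hull of the $[W_j]$. These are distinct extreme points of this face, and hence of $\mathcal K$. Since the face depends only on $Z$, the pairs $(t_j,[W_j])$ are unique. ∎

**Corollary 1.** *A finite channel $W$ is stateless if $W(S|x)\ne W(S|x')$ for all inputs $x\ne x'$ and all nonempty proper subsets $S$ of the output alphabet.*

*Proof.* Suppose that $k\ge2$ in Theorem 2. All channels with one input are equivalent, so some $W_j$ has at least two inputs. At least two inputs of $W$ are therefore kept. The outputs merged into $\mathcal Y_1$ form a nonempty proper set that has probability $t_1$ under both inputs. This contradicts the hypothesis. ∎

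**Theorem 3.** *The completion of $\mathrm{DMC}^{(s)}_{*,*}$ in the BRM metric, with the convex structure given by mixtures, is the Poulsen simplex. The classes of finite channels form a dense face of it.*

*Proof.* By Proposition 1 and Theorem 1, $\mathcal K$ is a metrizable simplex, and it has more than one point. For fixed alphabets, the condition of Corollary 1 fails only on finitely many proper hyperplane sections of the set of stochastic matrices. Stateless channels are thus dense in every $\mathrm{DMC}^{(s)}_{n,m}$, and hence in $\mathcal K$. The last assertion follows from (1) and Theorem 2. ∎

It follows that the stateless points form a space homeomorphic to $\ell^2$, and that every metrizable simplex occurs as a closed face of $\mathcal K$. The stationary binary sources also form a metrizable simplex whose extreme points, the ergodic sources, are dense [10], [13]. This gives the affine homeomorphism announced in the introduction.

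We can now prove Conjecture 1 of [4].

**Corollary 2.** *If $1\le n<m$, then $\mathrm{DMC}^{(s)}_{n,n}$ has empty interior in $\mathrm{DMC}^{(s)}_{m,m}$.*

*Proof.* Suppose that $O\subset\mathrm{DMC}^{(s)}_{n,n}$ is nonempty and open in $\mathrm{DMC}^{(s)}_{m,m}$. Let $q\le n$ be the least integer with $O\subset\mathrm{DMC}^{(s)}_{n,q}$. The connected space $\mathrm{DMC}^{(s)}_{m,m}$ has no isolated point, so $q\ge2$.

The set $O\setminus\mathrm{DMC}^{(s)}_{n,q-1}$ is nonempty and open. It therefore contains the class of a stateless $n\times q$ channel $W$. Mix $W$, with weight $1-\epsilon$, with the channel that has one input and one output. The latter is stateless and is not equivalent to $W$.

The mixture has $n$ inputs and $q+1\le m$ outputs, so its class lies in $O$ for small $\epsilon>0$. This class then has an $n\times q$ representative. By Theorem 2, each of its two stateless components lies in $\mathrm{DMC}^{(s)}_{n,q-1}$. This contradicts the choice of $W$. ∎

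## VII. Channel Parameters and Operations in the BRM Topology

Let $C$ denote capacity, and let $P_{e,n,M}$ denote the optimal average error probability of codes with blocklength $n$ and $M$ messages. The continuity of these parameters, and of the channel sum $\oplus$ and product $\otimes$, in the BRM topology was left open in [4].

### A. Capacity

**Proposition 4.** *Capacity is discontinuous at every point of $(\mathrm{DMC}^{(s)}_{*,*},d)$. It extends to a lower semicontinuous affine function $C:\mathcal K\to[0,\infty]$ that satisfies $C(Z)=\int C\,d\rho_Z$.*

*Proof.* Mix $W$ with the noiseless channel on $N$ letters, giving the latter weight $\epsilon$. The mixture is within distance $\epsilon$ of $W$ and has capacity at least $\epsilon\log N$. Since $N$ is arbitrary, $C$ is unbounded near $W$.

For the extension, define
$$\chi_k(z)=2^{-k}\sum_{i\le2^k}z_i\log\frac{2^kz_i}{z_1+\dots+z_{2^k}}.$$
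This function lies in $\Phi$ by the log-sum inequality. The number $[W](\chi_k)$ is the largest mutual information over input distributions whose values are multiples of $2^{-k}$, so it increases to $C(W)$.

By density, the continuous affine functions $Z\mapsto Z(\chi_k)$ are nonnegative and nondecreasing in $k$ on all of $\mathcal K$. Their limit is the required extension. The integral formula follows by monotone convergence. ∎

### B. Sums, products and error probabilities

**Proposition 5.** *The channel sum and product extend to continuous maps $\mathcal K\times\mathcal K\to\mathcal K$. Each $P_{e,n,M}$ extends to a continuous function on $\mathcal K$.*

*Proof.* By (2) and compactness, the pseudometrics $d_n$ generate the same uniform structure as $d$. Fix $\varphi\in L_n$ and finite channels $W$ and $V$.

For $J\subset[n]$, let $\varphi_J$ be obtained from $\varphi$ by setting the variables outside $J$ to zero. For a tuple $x=(x_1,\dots,x_n)$ of inputs of $V$, let
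$$\varphi^x(z)=\sum_y\varphi\big(z_1V(y|x_1),\dots,z_nV(y|x_n)\big).$$
All these functions belong to $L_n$, and
$$[W\oplus V](\varphi)=\max_J\big([W](\varphi_J)+[V](\varphi_{[n]\setminus J})\big),\qquad[W\otimes V](\varphi)=\max_x\,[W](\varphi^x).$$
Both operations are thus $1$-Lipschitz for $d_n$ in the first argument, and by symmetry in the second. They are uniformly continuous, so they extend to $\mathcal K\times\mathcal K$. The last assertion follows from
$$P_{e,n,M}(W)=1-\frac1M[W^{\otimes n}]\big(\max(z_1,\dots,z_M)\big).\qquad∎$$

## VIII. Discussion and Open Problems

For finite alphabets, equality of profiles is exactly Shannon-equivalence. For infinite alphabets, we identified channels with equal optimal payoffs in all BRM games, and we make no claim about exact mutual simulation. The following questions remain open:

- Is there an intrinsic test for statelessness of channels with infinite alphabets?
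- Is the product of two stateless channels stateless?
- Does unique decomposition survive if shared randomness is replaced by shared entanglement?

## Appendix: Proof of Lemma 2

Put $s_n(z)=\sum_{i\le n}2^{-i}z_i$ and $T_n=\{c\in\mathbb R_+^n:s_n(c)=1\}$. We view $T_n$ as a subset of $D$ by appending zeros. Let $\pi_n(z)=z^n/s_n(z)\in T_n$, with an arbitrary fixed value when $s_n(z)=0$. For $z\in\Omega$, we have $s_n(z)\uparrow1$ and $\pi_n(z)\to z$.

(a) Let $b$ be continuous on $D$. The functions $s_n\cdot(b\circ\pi_n)$ converge boundedly to $b$ on $\Omega$. Each is a continuous, positively homogeneous function of $z^n$.

On $T_n$, the differences of elements of $\Phi_n$ form a vector lattice that contains the constants and separates points. They are dense in the continuous functions by the Stone–Weierstrass theorem. By homogeneity, the numbers $\nu(\varphi)$ therefore determine $\int s_n\cdot(b\circ\pi_n)\,d\nu$, and hence $\int b\,d\nu$.

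(b) Choose a continuous $b\ge0$ on $D$ with $M\|\beta-b\|_{L^1(\mu)}\le\epsilon/3$. Define
$$\theta_n(z,y)=b(\pi_n(z))\min(y,Ms_n(z)).$$
For all $y\ge0$ and $z\in\Omega$,
$$|\theta_n(z,y)-b(z)\min(y,M)|\le M|b(\pi_n(z))-b(z)|+M\|b\|_\infty(1-s_n(z)).$$
By bounded convergence, we can fix $n$ such that the right side has integral at most $\epsilon/3$.

For $N>0$ and $(z,y)\in\mathbb R_+^n\times\mathbb R_+$, let
$$\varphi(z,y)=\max_{c\in T_n}\Big\{N\big(2\langle c,z\rangle-|c|^2s_n(z)\big)-b(c)\min(y,Ms_n(z))\Big\},$$
where $|\cdot|$ is the Euclidean norm. This is a maximum of a compact family of continuous sublinear functions, so $\varphi\in\Phi_{n+1}$.

For $z\in T_n$, we have $\varphi(z,0)=N|z|^2$ and
$$\varphi(z,0)-\varphi(z,y)=\min_{c\in T_n}\big\{N|z-c|^2+b(c)\min(y,M)\big\}.$$
Taking $c=z$ shows that this minimum is at most $\theta_n(z,y)$, and that every minimizer satisfies $|z-c|^2\le M\|b\|_\infty/N$. Since $b$ is uniformly continuous, the minimum is within $\epsilon/3$ of $\theta_n(z,y)$ for large $N$, uniformly on $T_n\times\mathbb R_+$.

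By homogeneity, the same bound holds whenever $0<s_n(z)\le1$. Both functions vanish when $s_n(z)=0$. Adding the three errors completes the proof. ∎
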